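# Convergence and Divergence of Dynamic Structure Embedded Online Multiple-Output Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** MORES is an online multiple-output regression method that learns one metric for its coefficient changes and another for its residual errors. Its main theorem asserts recovery of the true coefficients from bounded, noiseless streams that are exciting infinitely often. We determine exactly when this assertion holds, and we strengthen it there. For a forgetting factor $0<\mu\le1$, it holds if and only if $\mu=1$ or the input or output is one-dimensional. In every other case, and for all admissible trade-off parameters, the coefficients can tend to infinity. For $\mu=1$, we prove global convergence on noisy ergodic streams and asymptotic equivalence to least squares. For every $\mu$, we give an explicit ball of targets on which MORES converges, with explicit rates, for possibly unbounded inputs, under an excitation condition that cannot be weakened. One scalar normalization extends this guarantee to all targets.

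## 1 Introduction

Many data streams, such as sensor readings and stock prices, require several correlated outputs to be predicted together. Li et al. [1] proposed MORES for this task. It maintains a coefficient matrix $P_t$, a metric $\Omega_t$ for the changes of $P_t$, and a metric $\Gamma_t$ for the residual errors. A journal version appeared in [2]; our comparisons are with the arXiv text [1].

The main theorem of [1, Section 2.3] is the following assertion, in which $C_t$ is the discounted Gram matrix of the inputs.

> **(S)** If $y_t=P^*x_t$, the inputs are bounded, and $C_t\succeq\delta I$ for some $\delta>0$ and infinitely many $t$, then $P_t\to P^*$, $\Omega_t\to I$ and $\Gamma_t\to I$.

The argument given there takes the trace of a product of three positive semi-definite matrices to be nonnegative. However, such a trace can be negative. Results for recursive least squares [3] and variable metric methods [4] do not close this gap, because the metrics of MORES depend on its own iterates and need not change monotonically.

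In this paper, we replace (S) by stronger theorems where it is true and disprove it elsewhere. There are three aspects.

First, Theorem 2.2 gives a rate and an exact excitation condition. It covers all targets in an explicit ball and all targets of rank one, without any bound on the inputs. For a normalized variant of MORES it covers every target.

Second, Theorem 2.4 proves global convergence of the unmodified method for $\mu=1$, also with noise and without a linear model. The main tool is a potential that combines log-determinants of the two metrics over many scales.

Third, Theorem 3.1 shows that (S) fails for every $0<\mu<1$ once there are two inputs and two outputs. Even persistent excitation does not restore it.

## 2 Online Multiple-Output Regression for Streaming Data

On round $t$, the learner receives $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_\Omega^2=\operatorname{tr}(A^T\Omega A)$.

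### 2.1 Objective Function

For $\mu\in[0,1]$, let
$$C_t=\sum_{i\le t}\mu^{t-i}x_ix_i^T,\qquad B_t=\sum_{i\le t}\mu^{t-i}y_ix_i^T,\qquad \lambda_t=\lambda_{\min}(C_t),$$
$$\mathcal R_t(P)=\sum_{i\le t}\mu^{t-i}(y_i-Px_i)(y_i-Px_i)^T .$$
On each round, MORES performs one pass of alternating minimization on
$$\|P-P_{t-1}\|_\Omega^2+\alpha\operatorname{tr}(\Gamma\mathcal R_t(P))+\beta\Delta(\Omega,\Omega_{t-1})+\rho\Delta(\Omega,I)+\eta\Delta(\Gamma,I),$$
where $\Delta$ is the LogDet divergence. We assume $\alpha,\rho,\eta>0$ and $\beta\ge0$.

### 2.2 Optimization Procedure

Put $W_t=\Omega_t^{-1}$, $G_t=\Gamma_t^{-1}$, $w_t=\|W_t\|$ and $D_t=P_t-P_{t-1}$. Let $b=\beta+\rho$, $\theta=\beta/b$ and $\bar\theta=(1+\theta)/2<1$. Starting from $P_0=0$ and $W_0=G_0=I$, the updates are
$$\Omega_{t-1}D_t+\alpha\Gamma_{t-1}(P_tC_t-B_t)=0,\tag{1}$$
$$W_t=\theta W_{t-1}+(1-\theta)I+\frac{D_tD_t^T}{b\,\nu_t},\tag{2}$$
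$$G_t=I+\kappa\,\mathcal R_t(P_t).\tag{3}$$
Equation (1) has a unique solution, by strict convexity. Exact minimization gives $\kappa=\alpha/\eta$, whereas [1] prints $\kappa=\eta/\alpha$. We allow any $\kappa>0$.

MORES is the case $\nu_t=1$. We also introduce *normalized MORES*, which uses
$$\nu_t=1+\frac2\rho\sum_{i\le t}\|D_i\|_F^2 .$$
In both versions $W_t,G_t\succeq I$, and unrolling (2) gives
$$\sum_{t\le T}\|W_t-I\|=\sum_{t\le T}(w_t-1)\le\frac1\rho\sum_{t\le T}\frac{\|D_t\|_F^2}{\nu_t}.\tag{4}$$

The updates commute with orthogonal changes of the input and output coordinates. Multiplying all samples by $\sqrt\alpha$ and replacing $(\alpha,\kappa)$ by $(1,\kappa/\alpha)$ leaves the iterates unchanged. **We therefore take $\alpha=1$ in all lemmas and proofs.**

Within round $t$, we abbreviate $W,\Omega,G,\Gamma$ for the values at time $t-1$, and $C,D$ for those at time $t$.

**Lemma 2.1.** *Let $\hat PC=B_t$, $E=P_t-\hat P$, $\bar E=P_{t-1}-\hat P$ and $L_t=\operatorname{tr}(\Gamma ECE^T)$. Then $D=E-\bar E=-W\Gamma EC$, and:*

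- *(a) $\|\bar E\|_\Omega^2=\|E\|_\Omega^2+\|D\|_\Omega^2+2L_t$.*
- *(b) $\operatorname{tr}(\Gamma\bar EC\bar E^T)=L_t+2\|D\|_\Omega^2+\operatorname{tr}(\Gamma DCD^T)$.*
- *(c) $\|D\|_F\le\|W\|\,\|\Gamma\bar EC\|_F$.*
- *(d) Choose $U$, with rows $u_i^T$, such that $UGU^T=I$ and $UWU^T=\operatorname{diag}(\omega_i)$. Then $u_i^TE=u_i^T\bar E(I+\omega_iC)^{-1}$.*
- *(e) $\|E\|_F\le\|W\|^{1/2}(1+\lambda_t/\|G\|)^{-1}\|\bar E\|_F$.*

*Proof.* Equation (1) reads $\Omega D=-\Gamma EC$. Expanding $\bar E=E-D$ gives (a) and (b). Taking the inner product of $\Omega D+\Gamma DC=-\Gamma\bar EC$ with $D$ gives (c). Since $\Gamma=U^TU$, we have $UW\Gamma=\operatorname{diag}(\omega_i)U$, which gives (d).

Finally, $\omega_i\ge\|u_i\|^2\ge1/\|G\|$ and $\|E\|_\Omega^2=\sum_i\|u_i^TE\|^2/\omega_i$. Thus (d) and $I/\|W\|\preceq\Omega\preceq I$ give (e). ∎

### 2.3 Theoretical Analysis

We begin with noiseless streams. Define
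$$\Pi_t=(I+\alpha C_1)^{-1}(I+\alpha C_2)^{-1}\cdots(I+\alpha C_t)^{-1}.$$

**Theorem 2.2.** *Let $y_t=P^*x_t$, and assume one of the following.*

- *(A) MORES is used, and $\|P^*\|_F^2\le\max\{\beta+\rho,\ \alpha/\kappa\}$.*
- *(B) MORES is used, and $\operatorname{rank}P^*\le1$.*
- *(C) MORES is used with $\mu=1$, and the inputs are bounded and span $\mathbb R^d$.*
- *(D) Normalized MORES is used.*

*Then $\sum_t(\|\Omega_t-I\|+\|\Gamma_t-I\|)<\infty$, and there is a constant $K$ independent of $t$ such that*
$$\frac{\|P^*\|_F}{K\prod_{i\le t}(1+\alpha\|C_i\|)}\le\|P_t-P^*\|_F\le\frac{K\|P^*\|_F}{\prod_{i\le t}(1+\alpha\lambda_i)}.\tag{5}$$
*Moreover, $P_t\to P^*$ whenever $\Pi_t\to0$. If $\Pi_t\not\to0$, then both versions fail to recover some arbitrarily small targets of rank one.*

The condition $\Pi_t\to0$ follows from $\sum_t\lambda_t=\infty$, which is already weaker than the hypothesis of (S). The two sides of (5) agree up to a constant when $d=1$.

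Write $A_t=P_t-P^*$, $a_t=\|A_t\|_F^2$ and $\ell_t=\operatorname{tr}(A_tC_tA_t^T)$. Then $\|G_t-I\|\le\kappa\ell_t$. Lemma 2.1(a) with $\hat P=P^*$ gives $a_t+\|D_t\|_F^2+2L_t\le w_{t-1}a_{t-1}$. By induction,
$$a_T+\sum_{t\le T}(\|D_t\|_F^2+2L_t)\le a_0\prod_{t<T}w_t.\tag{6}$$
The next lemma reduces the theorem to a single estimate.

**Lemma 2.3.** *If $y_t=P^*x_t$ and $\mathcal E=\sum_t\|D_t\|_F^2<\infty$, then $\sum_t(\|W_t-I\|+\|G_t-I\|)<\infty$, (5) holds, and $\Pi_t\to0$ implies $A_t\to0$.*

*Proof.* By (4) and (6), both $\sup_ta_t$ and $2\sum_tL_t$ are at most $a_0e^{\mathcal E/\rho}$. Since $\ell_t\le(1+\kappa\ell_{t-1})L_t$, the quantity $1+\kappa\sum_{i\le t}\ell_i$ grows by a factor of at most $1+\kappa L_t$ on round $t$. Hence
$$\sum_t(\|W_t-I\|+\|G_t-I\|)\le\mathcal E/\rho+\exp\!\big(\tfrac12\kappa a_0e^{\mathcal E/\rho}\big)-1.\tag{7}$$
In particular, $\prod_tw_t$ and $\prod_t\|G_t\|$ are finite. The identity $A_{t-1}=A_t+W\Gamma A_tC$ and Lemma 2.1(e) give
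$$\frac{\|A_{t-1}\|_F}{w_{t-1}(1+\|C_t\|)}\le\|A_t\|_F\le\frac{w_{t-1}^{1/2}\|G_{t-1}\|}{1+\lambda_t}\|A_{t-1}\|_F .$$
This proves (5).

The same identity can be written as $A_t=A_{t-1}(I+C)^{-1}+H_t$, where $H_t=(G-W)\Gamma A_tC(I+C)^{-1}$. Therefore
$$A_t=A_0\Pi_t+\sum_{i\le t}H_i\Pi_i^{-1}\Pi_t,\qquad \|H_i\|_F\le\|W_{i-1}-G_{i-1}\|\,\|A_i\|_F.\tag{8}$$
The norms $\|H_i\|_F$ are summable, and $\|\Pi_i^{-1}\Pi_t\|\le1$ for $i\le t$. If $\Pi_t\to0$, dominated convergence gives $A_t\to0$. ∎

*Proof of Theorem 2.2.* Since $\|N^{-1}-I\|\le\|N-I\|$ for $N\succeq I$, the positive statements follow once $\mathcal E<\infty$.

**Case (A), $a_0\le b$.** Let $\Phi_t=w_t\|A_t\|_{\Omega_t}^2$, so that $\Phi_0=a_0$. Put
$$w=w_{t-1},\qquad \bar w=\theta w+1-\theta\ge1,\qquad n_t=w\|D\|_\Omega^2\ge\|D\|_F^2 .$$
By (2), $W_t\succeq(\bar w/w)W$ and $w_t\le\bar w(1+n_t/b)$. Lemma 2.1(a) then gives
$$\Phi_t\le(1+n_t/b)(\Phi_{t-1}-n_t)=\Phi_{t-1}-n_t(1-\Phi_{t-1}/b)-n_t^2/b .$$
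Thus $\Phi_t$ is nonincreasing. After the first round with $n_t>0$, if there is one, $1-\Phi_t/b$ is bounded below by a positive constant. Hence $\sum_tn_t<\infty$.

**Case (A), $a_0\le1/\kappa$.** Let $g=1+\kappa\ell_{t-1}$. We have
$$\|A_{t-1}\|_\Gamma^2=\|A_t\|_\Gamma^2+\|D\|_\Gamma^2+2\operatorname{tr}(\Gamma W\Gamma A_tCA_t^T).$$
Since $I/g\preceq\Gamma\preceq I$ and $\Gamma W\Gamma\succeq I/g^2$, it follows that
$$a_t+\|D\|_F^2+2\ell_t/g\le ga_{t-1}.$$
If $a_{t-1}+\ell_{t-1}\le1/\kappa$, then $g\le2$ and $ga_{t-1}\le a_{t-1}+\ell_{t-1}$. So $a_t+\ell_t+\|D\|_F^2\le a_{t-1}+\ell_{t-1}$. Induction from $\ell_0=0$ gives $\mathcal E\le a_0$.

**Case (B).** Rotate the outputs so that only the first row of $A_0$ can be nonzero. This property persists, and $W_t,G_t$ remain diagonal. Thus $D$ is a negative scalar multiple of $A_tC$, and $a_t+\|D\|_F^2\le a_{t-1}$. Hence $\mathcal E\le a_0$. This argument applies to both versions.

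**Case (C).** Theorem 2.4 below, whose proof does not use the present theorem, shows that $A_t$ decays geometrically.

**Case (D).** By (4),
$$\log\prod_{t<T}w_t\le\frac12\sum_{t\le T}\frac{\nu_t-\nu_{t-1}}{\nu_t}\le\frac12\log\nu_T .$$
Now (6) gives $\nu_T\le1+(2a_0/\rho)\sqrt{\nu_T}$. Thus $\sqrt{\nu_T}\le1+2a_0/\rho$ for all $T$.

**Necessity.** Suppose $\Pi_t\not\to0$. As $\|v^T\Pi_t\|$ is nonincreasing, some coordinate vector $v$ satisfies $\|v^T\Pi_t\|\ge\gamma>0$ for all $t$. Take $P^*=\varepsilon e_1v^T$. Case (B) gives $\mathcal E\le\varepsilon^2$. Then (7) and (8) give $\|A_t\|_F\ge\gamma\varepsilon-O(\varepsilon^3)$, uniformly in $t$. ∎

We now allow noise and take $\mu=1$. Suppose $C_{t_0}\succ0$. For $t\ge t_0$, let $\hat P_t=B_tC_t^{-1}$ be the least squares estimate, and let $S_t=\mathcal R_t(\hat P_t)$. Define
$$z_t=\binom{x_t}{y_t},\qquad Z_t=\sum_{i\le t}z_iz_i^T+\begin{pmatrix}0&0\\0&I/\kappa\end{pmatrix}\succ0 .$$
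For $t>t_0$, the leverage of the new sample is $\zeta_t=z_t^TZ_{t-1}^{-1}z_t$.

**Theorem 2.4.** *Run MORES with $\mu=1$. Suppose that $\zeta_t\to0$, that $\|z_t\|$ grows at most polynomially, and that $\|S_t\|=O(\lambda_t)$. Then, for some $q\in(0,1)$ and $K<\infty$,*
$$\|P_t-\hat P_t\|_F\le K\Big(q^t+\sum_{t_0<i\le t}q^{t-i}\zeta_i\Big)\longrightarrow0.\tag{9}$$
*Moreover, $\Omega_t\to I$ and $\Gamma_t^{-1}=I+\kappa S_t+o(\lambda_t)$.*

*The hypotheses hold for every noiseless stream whose inputs are bounded and span $\mathbb R^d$. In that case $\|P_t-P^*\|_F\le Kq^t$.*

No bound on the condition number of $C_t$ is assumed. The difficulty is that a large step enlarges $W_t$, which permits a still larger step. We control this feedback with the following potential.

Let $p:\mathbb R\to[0,1]$ be compactly supported and $(1/M)$-Lipschitz. For $W,G\succ0$, put
$$\Xi_p(W,G)=\log\det W+\int p(\sigma)\operatorname{tr}\big[(e^\sigma W+G)^{-1}G\big]\,d\sigma .$$
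The trace lies in $[0,m]$.

**Lemma 2.5.** *Choose $U$ and $\omega_i$ as in Lemma 2.1(d). Let*
$$g_i=-\log\omega_i,\qquad s_i(\sigma)=\frac1{1+e^{g_i-\sigma}},\qquad \pi_i=\int p\,s_i'\in[0,1].$$
*For symmetric $\dot W,\dot G$, put $X_{ij}=u_i^T\dot Wu_j/\sqrt{\omega_i\omega_j}$ and $Y_{ij}=u_i^T\dot Gu_j$. The first two derivatives of $\Xi_p$ in the direction $(\dot W,\dot G)$ satisfy*
$$\dot\Xi_p=\sum_i\big[(1-\pi_i)X_{ii}+\pi_iY_{ii}\big],\qquad \ddot\Xi_p\le\frac4M\big(\|X\|_F^2+\|Y\|_F^2\big).$$
*Here $\|X\|_F=\|W^{-1/2}\dot WW^{-1/2}\|_F$ and $\|Y\|_F=\|G^{-1/2}\dot GG^{-1/2}\|_F$. In particular, $\Xi_p$ is nondecreasing in each argument in the semi-definite order.*

*Proof.* Let $\psi_\sigma=\log\det(W+e^{-\sigma}G)$. The trace in the definition of $\Xi_p$ equals $-\partial_\sigma\psi_\sigma$. Integration by parts gives
$$\Xi_p=\log\det W+\int p'(\sigma)\psi_\sigma\,d\sigma .$$
The two derivatives of $\log\det W$ are $\operatorname{tr}X$ and $-\|X\|_F^2$. Those of $\psi_\sigma$ are $\operatorname{tr}N$ and $-\|N\|_F^2$, where
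$$N_{ij}=\sqrt{s_is_j}\,X_{ij}+\sqrt{(1-s_i)(1-s_j)}\,Y_{ij}.$$
Since $\int p's_i=-\pi_i$ and $\int p'=0$, the formula for $\dot\Xi_p$ follows. It implies monotonicity.

The $L^1$ distance from $s_i$ to the indicator of $(g_i,\infty)$ is $2\log2<3/2$. Replacing $s_i,s_j$ by these indicators gives
$$-\int p's_is_j\le p(\max\{g_i,g_j\})+\frac3M\le1+\frac3M,$$
$$-\int p'(1-s_i)(1-s_j)\le-p(\min\{g_i,g_j\})+\frac3M\le\frac3M .$$
Also $\int s_i(1-s_i)=1$. By Cauchy–Schwarz, the cross term of $-\int p'N_{ij}^2$ is at most $(X_{ij}^2+Y_{ij}^2)/M$. Summing over $i,j$ and adding $-\|X\|_F^2$ proves the bound. ∎

*Proof of Theorem 2.4.* Constants $K$ may depend on the stream and the parameters, but not on $t$ or on the number $\varepsilon$ used below. We apply Lemma 2.1 with $\hat P=\hat P_t$, and write $E_t,\bar E_t$ for its two errors. All rounds considered are after $t_0$.

**Step 1: A logarithmic bound on the steps.** Since $\det Z_t=(1+\zeta_t)\det Z_{t-1}$ and $\zeta_t$ is bounded,
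$$\sum_{t\le T}\zeta_t=O(\log T).$$
Conjugate $z_tz_t^T\preceq\zeta_tZ_{t-1}$ by $[I,0]$ and by $[-P,I]$. For every $P$, this gives
$$x_tx_t^T\preceq\zeta_tC_{t-1},\qquad \kappa(y_t-Px_t)(y_t-Px_t)^T\preceq\zeta_t\big(I+\kappa\mathcal R_{t-1}(P)\big).\tag{10}$$
Let $r=y_t-P_{t-1}x_t$. Because $\mathcal R_t(P)=S_t+(P-\hat P_t)C(P-\hat P_t)^T$,
$$G+\kappa rr^T=I+\kappa S_t+\kappa\bar EC\bar E^T,\qquad G_t=I+\kappa S_t+\kappa ECE^T.\tag{11}$$
By Lemma 2.1(b), $h_t:=\operatorname{tr}(\Gamma\bar EC\bar E^T)-L_t\ge2\|D\|_\Omega^2$. Equations (10) and (11) give
$$\operatorname{tr}(\Gamma G_t)\le m+\zeta_t-\kappa h_t .$$
By concavity, $\log\det G_t-\log\det G_{t-1}\le\zeta_t-\kappa h_t$. Since $G_t\succeq I$, we conclude that
$$\operatorname{tr}(\Gamma G_t)\le K,\qquad h_t\le K,\qquad\sum_{t\le T}h_t=O(\log T).\tag{12}$$

**Step 2: The potential barely increases.** Fix $\varepsilon\in(0,1)$ and $M=\varepsilon^{-3}$. Let $(c_j,v_j)$ be orthonormal eigenpairs of $C_t$, and set
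$$f_t(\sigma)=\min_j|\sigma-\log c_j|,\qquad p_t=\min\{1,\max\{0,2-f_t/M\}\}.$$
The support of $p_t$ has measure at most $4dM$. Thus $\Xi_t:=\Xi_{p_t}(W_t,G_t)$ satisfies
$$0\le\Xi_t-\log\det W_t\le4mdM.\tag{13}$$
We claim that
$$\Xi_t-\Xi_{t-1}\le K(\varepsilon+\zeta_t).\tag{14}$$

By (10), each ordered log-eigenvalue of $C_t$ moves by at most $\zeta_t$ on round $t$. So replacing $p_{t-1}$ by $p_t$ changes the potential by at most $8md\zeta_t$.

Now take $\dot W=DD^T/b$ and $\dot G=G_t-G+\varepsilon G$. Then $W_t\preceq W+\dot W$ and $G_t\preceq G+\dot G$. By monotonicity, it suffices to bound the increase of $\Xi_{p_t}$ along the segment $(W+\tau\dot W,G+\tau\dot G)$, $0\le\tau\le1$.

On this segment, the two arguments dominate $W$ and $\varepsilon G$ respectively. Hence (12) gives $\|X\|_F\le K$ and $\|Y\|_F\le K/\varepsilon$ throughout. The second derivative is therefore at most $K/(M\varepsilon^2)=K\varepsilon$.

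It remains to bound the first derivative at $\tau=0$. Lemma 2.1(d) implies $u_i^TECE^Tu_i\le u_i^T\bar EC\bar E^Tu_i$. With (10) and (11), this gives
$$Y_{ii}\le\varepsilon+\zeta_t,\qquad u_i^T\bar EC\bar E^Tu_i\le(1+\zeta_t)/\kappa .$$
Using Lemma 2.1(d) again, together with $x/(1+x)^2\le e^{-|\log x|}$, we obtain
$$X_{ii}=\frac1b\sum_j\frac{\omega_ic_j}{(1+\omega_ic_j)^2}\,c_j(u_i^T\bar Ev_j)^2\le Ke^{-f_t(g_i)} .$$
If $f_t(g_i)\ge M/2$, this is at most $Ke^{-M/2}$. Otherwise $p_t=1$ on $[g_i-M/2,g_i+M/2]$, so $1-\pi_i\le2e^{-M/2}$. In both cases $(1-\pi_i)X_{ii}\le Ke^{-M/2}\le K\varepsilon$. Taylor's formula proves (14).

**Step 3: $w_t=t^{o(1)}$.** Suppose $w_t\ge2$. Let $s\ge t_0$ be the smallest index such that $w_i\ge2$ for all $s\le i\le t$. By (2),
$$w_i\le\theta w_{i-1}+1-\theta+w_{i-1}h_i/b .$$
Thus $w_s\le K$. Also $\log(w_i/w_{i-1})\le\bar\theta-1+h_i/b$ for $s<i\le t$. Summing and using (12) gives $t-s\le K\log t$.

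Now sum (14) over the same interval and use (13):
$$\log w_t\le K+4mdM+K\Big(\varepsilon+\sup_{i>s}\zeta_i\Big)\log t .$$
Since $s\ge t-K\log t\to\infty$, we get $\limsup_t\log w_t/\log t\le K\varepsilon$. As $\varepsilon$ is arbitrary, $w_t=t^{o(1)}$. By (12) and (4),
$$\sum_{t\le T}\big(\|D_t\|_F^2+\|W_t-I\|\big)\le T^{o(1)}.\tag{15}$$

**Step 4: The error is small infinitely often.** Choose $\Lambda$ such that $1+\kappa\|S_t\|\le\Lambda\lambda_t$ for $t\ge t_0$. We have
$$\hat P_t-\hat P_{t-1}=(y_t-\hat P_{t-1}x_t)\,x_t^TC_t^{-1}.$$
By (10), the squared norms of these two factors are at most $\zeta_t\Lambda\lambda_t/\kappa$ and $\zeta_t/\lambda_t$. Therefore
$$\|\bar E_t-E_{t-1}\|_F\le K\zeta_t.\tag{16}$$
Together with (15) and Cauchy–Schwarz, this bounds $\|E_t\|_F$ and $\|\bar E_t\|_F$ by $T^{1/2+o(1)}$ for $t\le T$.

Expand $\|\bar E\|_F^2=\|E-D\|_F^2$ and use $\langle E,\Omega D\rangle=-L_t$. This gives
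$$2L_t\le\|\bar E_t\|_F^2-\|E_t\|_F^2+2\|E_t\|_F\|W_{t-1}-I\|\,\|D_t\|_F .$$
By (15) and (16), summation yields $\sum_{t\le T}L_t\le T^{1/2+o(1)}$. Hence
$$\tau_t:=\kappa\operatorname{tr}(\Gamma\bar EC\bar E^T)=\kappa(L_t+h_t)$$
satisfies $\sum_{t\le T}(\tau_t+w_{t-1}-1)=o(T)$. Along a subsequence, therefore, $\tau_t\to0$ and $w_{t-1}\to1$.

By (11),
$$\kappa\bar EC\bar E^T\preceq\tau_tG\preceq\tau_t(I+\kappa S_t+\kappa\bar EC\bar E^T).$$
When $\tau_t\le1/2$, it follows that
$$\|\bar E_t\|^2\le2\Lambda\tau_t/\kappa,\qquad\|G_{t-1}\|\le2\Lambda\lambda_t .$$

**Step 5: The error stays small.** Choose $\gamma>0$ such that $q=\sqrt{1+\gamma}\,/(1+1/(2\Lambda))<1$. Choose $r_0>0$ with $4r_0^2\le\rho\gamma$ and $\kappa r_0^2\le1$. By Step 4, there are arbitrarily large $t$ with
$$\|\bar E_t\|_F\le r_0,\qquad w_{t-1}\le1+\gamma,\qquad\|G_{t-1}\|\le2\Lambda\lambda_t.\tag{17}$$
Under (17), Lemma 2.1(e) gives $\|E_t\|_F\le q\|\bar E_t\|_F$. Then $\|D_t\|_F\le2r_0$, so $w_t\le1+\theta\gamma+4r_0^2/b\le1+\gamma$. Lemma 2.1(a) gives
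$$\kappa\|ECE^T\|\le\kappa\|G\|L_t\le\kappa\Lambda\lambda_t\|\bar E_t\|_F^2.\tag{18}$$
Thus $\|G_t\|\le2\Lambda\lambda_t\le2\Lambda\lambda_{t+1}$. Finally, $\|\bar E_{t+1}\|_F\le qr_0+K\zeta_{t+1}\le r_0$ for large $t$.

So (17) holds from some round on, and then $\|E_t\|_F\le q(\|E_{t-1}\|_F+K\zeta_t)$. This proves (9). Consequently $D_t\to0$ and $W_t\to I$, while (18) gives the statement about $\Gamma_t$.

**Bounded noiseless streams.** Here $S_t=0$, and $z_t,\zeta_t$ are bounded. The identity
$$\operatorname{tr}Z_{t-1}^{-1}-\operatorname{tr}Z_t^{-1}=\frac{\|Z_{t-1}^{-1}z_t\|^2}{1+\zeta_t}$$
shows that $Z_{t-1}^{-1}z_t\to0$. Hence $\zeta_t\to0$. Since $\hat P_t=P^*$, Step 5 gives $\|A_t\|_F\le q\|A_{t-1}\|_F$ for large $t$. ∎

**Corollary 2.6.** *Let $(z_t)$ be stationary and ergodic, with finite second moments and $\Sigma_x=\mathbb E\,xx^T\succ0$. Put $P^*=(\mathbb E\,yx^T)\Sigma_x^{-1}$ and $\Sigma=\mathbb E(y-P^*x)(y-P^*x)^T$. Then MORES with $\mu=1$ satisfies, almost surely,*
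$$P_t\to P^*,\qquad\Omega_t\to I,\qquad t^{-1}\Gamma_t^{-1}\to\kappa\Sigma .$$
*Moreover, $P_t-\hat P_t$ is almost surely $o(t^{-1/2})$ if fourth moments are finite, and $O(1/t)$ if the samples are bounded.*

*Proof.* The ergodic theorem gives $C_t/t\to\Sigma_x$, $\hat P_t\to P^*$ and $S_t/t\to\Sigma$. Almost surely, every $z_t$ lies in the range of $\mathbb E\,zz^T$. On that range, $\sum_{i<t}z_iz_i^T$ eventually dominates a positive multiple of $tI$. Hence $\zeta_t=O(\|z_t\|^2/t)$.

By Borel–Cantelli, $\|z_t\|^2=o(t)$ under second moments, and $\|z_t\|^2=o(\sqrt t)$ under fourth moments. Theorem 2.4 now gives every claim. ∎

With fourth moments, $\sqrt t(P_t-P^*)$ thus inherits any limit law of least squares. The corollary also supplies the factor $t$ that is missing, for $\mu=1$, from the limit $I+\kappa\Sigma$ proposed in [1].

### 2.4 Time Complexity Analysis

Normalized MORES stores one additional scalar and updates it in $O(md)$ operations. Its time and memory costs therefore have the same order as those of MORES.

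## 3 Synthetic Streams on Which MORES Fails

We now construct streams that violate (S). Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

**Theorem 3.1.** *Let $0<\mu<1$ and $m,d\ge2$. Fix any $\alpha,\rho,\kappa,\xi>0$ and $\beta\ge0$. There is an $R_0$ such that, for every $P^*$ with $\sigma_2(P^*)\ge R_0$, MORES shows each of the following behaviors on some noiseless stream with $\|x_t\|\le\xi$.*

- *(i) $C_t\succeq\mu^{d-1}\xi^2I$ infinitely often, and $\|P_t\|\ge e^{c\sqrt t}$ for some $c>0$ and all large $t$.*
- *(ii) $\liminf_t\lambda_t>0$, and $\liminf_t\|P_t-P^*\|\ge\sigma_2(P^*)/3$.*

Rotate the coordinates so that $A_0$ is diagonal with decreasing nonnegative entries. Every input will lie either in $\operatorname{span}(e_1,e_2)$ or in its orthogonal complement. Then $A_t,C_t,W_t,G_t$ stay block diagonal. Their leading $2\times2$ blocks follow MORES with $m=d=2$, and inputs from the complement act on these blocks as zero. Unless stated otherwise, matrices below are these blocks.

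Call a state *quiet at scale $R$* if
$$\sigma_2(A)=R,\qquad\sigma_1(A)\le2R,\qquad\|C\|\le R^{-3},\qquad\|W-I\|\le R^{-1}.$$

**Lemma 3.2.** *There are $\varepsilon,R_1>0$ with the following property. From any quiet state at scale $R\ge R_1$, there are two sequences of $O(\log R)$ inputs of norm at most $\xi$, each ending in a quiet state. The expanding sequence multiplies $|\det A|$ by a factor in $[1+\varepsilon/2,2]$, and the shrinking sequence by a factor in $[1/2,1]$. During either sequence $\sigma_2(A_t)\ge R/2$, and at some round the full Gram matrix dominates $\mu^{d-1}\xi^2I$.*

*Proof.* We take $\varepsilon$ small and then $R_1\ge\varepsilon^{-2}$ large. Implied constants do not depend on $\varepsilon$ or $R$. Restart the clock, and rotate the block so that $A_0=R\operatorname{diag}(\chi,1)$ with $1\le\chi\le2$. Note that $G_0=I+O(1/R)$.

**The expanding move.** Two small inputs first misalign the metrics. Let $g=(1,1)^T$, and feed $x_1=\kappa^{-1/2}A_0^{-1}g$. Then $C_1=O(R^{-2})$, and Lemma 2.1(c) gives $D_1=O(1/R)$. Hence
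$$W_1=I+O(1/R),\qquad G_1=I+gg^T+O(1/R).$$

Next feed $x_2=(3\sqrt b/R)^{1/2}e_2$. Lemma 2.1(c) gives $D_2=O(1)$, so
$$D_2=-W_1\Gamma_1A_2C_2=\sqrt b\binom{1}{-2}e_2^T+O(1/R).$$
Also $G_2=H+3\kappa\sqrt b\,R\,vv^T$, where $H=I+\mu gg^T+O(1/R)$ and $v=e_2+O(1/R)$. By (2) and the Sherman–Morrison formula,
$$W_2=\begin{pmatrix}2&-2\\-2&5\end{pmatrix}+O(1/R),\qquad\Gamma_2=\frac{e_1e_1^T}{1+\mu}+O(1/R).$$

Now feed $x_3=\sqrt{\varepsilon(1+\mu)/2}\,(1,2)^T$. Then $C_3=x_3x_3^T+O(1/R)$, and Lemma 2.1(c) gives $D_3=O(\varepsilon R)$. Substitute into $D_3=-W_2\Gamma_2A_3C_3$ and use $1/R\le\varepsilon^2$. The new error $A=A_3$ satisfies
$$\frac AR=\begin{pmatrix}\chi&0\\0&1\end{pmatrix}+\varepsilon\chi V+O(\varepsilon^2),\qquad V=\begin{pmatrix}-1&-2\\1&2\end{pmatrix}.\tag{19}$$

**The shrinking move.** Feed the single input $\sqrt\varepsilon\,e_1$ instead. The same calculation gives (19) with $V=-e_1e_1^T$.

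Both moves use inputs of norm at most $\xi$. Both end with $\|W\|\le\bar w$ for some $\bar w$ with $2\le\bar w=O(\varepsilon^2R^2)$.

**Excitation and return.** Let $\xi_j=\min\{\xi,2^j/R\}$. For $j=0,1,\dots$, feed the sweep $\xi_je_1,\dots,\xi_je_d$, and stop after the first sweep with $\xi_j=\xi$. The full Gram matrix then dominates $\mu^{d-1}\xi^2I$. Finish with $2n$ zero inputs, where $n=O(\log R)$ satisfies $\bar\theta^{\,n},\mu^n\le R^{-4}$.

During sweep $j\ge1$, we have $C_{t-1}\succeq\mu^{2d}\xi_{j-1}^2I$. So every input in this phase satisfies
$$\|x_t\|^2=O\big(R^{-2}+\lambda_{\min}(C_{t-1})\big).$$
Suppose the singular values of $A_{t-1}$ lie in $[R/2,3R]$. Equation (3) gives $\Gamma A_{t-1}C_{t-1}=\kappa^{-1}(I-\Gamma)A_{t-1}^{-T}$. Hence
$$\|\Gamma A_{t-1}C_t\|\le\frac2{\kappa R}+\frac{3R\|x_t\|^2}{1+\kappa R^2\lambda_{\min}(C_{t-1})/4}=O(1/R).$$
Lemma 2.1(c) and (2) now give
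$$\|D_t\|_F=O(w_{t-1}/R),\qquad w_t\le\theta w_{t-1}+1-\theta+O(w_{t-1}^2/R^2).$$
If $w_{t-1}\le\bar w$ and $\varepsilon$ is small, then $w_t-2\le\bar\theta(w_{t-1}-2)$.

Thus, after $k$ rounds of this phase, $w_t\le2+\bar\theta^k(\bar w-2)\le\bar w$. The total movement of $A$ is
$$O\big((\log R+\bar w)/R\big)=O(\varepsilon^2R).$$
By (19), this keeps the singular values in $[R/2,3R]$ and closes the induction. It also shows that (19) holds for the final error $A'$.

During the last $n$ rounds, $w_{t-1}\le3$ and $D_t=O(1/R)$. At the end, therefore, $\|W-I\|=O(R^{-2})$ and $\|C\|=O(R^{-4})$. These meet the requirements for a quiet state when $R_1$ is large.

**The final error.** By (19),
$$\frac{\det A'}{\det A_0}=1+(\chi V_{22}-1)\varepsilon+O(\varepsilon^2).$$
This gives both stated ranges. Let $\chi'$ be the condition number of $A'$, and put
$$\tilde\chi=\frac{\chi(1-\varepsilon)}{1+\varepsilon\chi V_{22}}\in[3/4,\,2-2\varepsilon].$$
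The off-diagonal entries in (19) affect the determinant and the Frobenius norm only at second order. Therefore
$$\chi'+\frac1{\chi'}=\frac{\|A'\|_F^2}{|\det A'|}=\tilde\chi+\frac1{\tilde\chi}+O(\varepsilon^2)\le\frac52-\varepsilon+O(\varepsilon^2)<\frac52 .$$
So $\chi'<2$, and the final state is quiet. ∎

*Proof of Theorem 3.1.* Let $R_0=\sqrt2R_1$, and write $\sigma_i=\sigma_i(P^*)$. If $\sigma_1\le2\sigma_2$, the initial state is quiet at scale $\sigma_2$.

Otherwise, repeatedly feed $se_1$ for a small $s>0$. Only the $(1,1)$ entries change. That entry of $A_t$ decreases to zero, because $C_t$ and $G_t$ stay bounded while $(C_t)_{11}\ge s^2$. Lemma 2.1(c) gives $\|D_t\|\le w_{t-1}\sigma_1s^2/(1-\mu)$. By induction, $D_t=O(s^2)$ and $w_t-1=O(s^4)$, uniformly in $t$. Stop when $(A_t)_{11}$ first becomes at most $2\sigma_2$. For small $s$, this state is quiet at scale $\sigma_2$.

A quiet state at scale $R$ has $R^2\le|\det A|\le2R^2$. So Lemma 3.2 remains applicable as long as $|\det A|\ge\sigma_2^2$.

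For (i), always use the expanding sequence. The $k$-th sequence has scale $e^{\Theta(k)}$ and ends by round $O(k^2)$. The error is at least half that scale throughout the sequence, which gives the stated growth.

For (ii), expand when $|\det A|\le2\sigma_2^2$, and shrink otherwise. At the quiet states, $|\det A|$ stays in $[\sigma_2^2,4\sigma_2^2]$, so $R\in[\sigma_2/\sqrt2,2\sigma_2]$. The sequences therefore have bounded length. Each contains a round at which the full Gram matrix dominates $\mu^{d-1}\xi^2I$, so $\liminf_t\lambda_t>0$. Finally, $\|A_t\|\ge R/2\ge\sigma_2/3$ throughout. ∎

**Corollary 3.3.** *Fix $0<\mu\le1$, the dimensions, and the trade-off parameters. For MORES, (S) holds for all targets and streams if and only if $\mu=1$ or $\min\{m,d\}=1$. For normalized MORES, it always holds.*

*Proof.* Combine cases (B)–(D) of Theorem 2.2 with Theorem 3.1. ∎

## 4 Related Work

The closest work is [1], from which the algorithm, the error recursion and the question are taken. We review three further lines of research.

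**Recursive least squares:** Brüggemann and Bitmead [3] prove exponential convergence of multiple-output recursive least squares with forgetting. They assume persistent excitation and a fixed output weight. Theorem 3.1(ii) shows that the corresponding statement fails for MORES. The determinant bound on the sum of leverages in Step 1 is classical; see Lai and Wei [5].

**Variable metric and reweighted methods:** Combettes and Vũ [4] analyze iterations whose metrics are monotone up to summable factors. Lemma 2.3 follows that pattern, combined with a standard variation-of-constants argument. In our setting, the summability has to be derived from the feedback between steps and metrics. Linearizing $\log\det$, as in Step 1, is the usual descent argument for reweighted rank minimization [6]. We are not aware of an earlier use of the potential in Lemma 2.5.

**Adaptive gradient methods:** Reddi et al. [7] showed that exponential averaging can prevent Adam from converging. Heilman and Mohanty [8] extended this to all averaging parameters. Those examples use conflicting losses, whereas all losses in Theorem 3.1 have a common minimizer and every coefficient update is an exact proximal step. Our normalization borrows the accumulation of squared quantities from AdaGrad [9].

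## 5 Conclusions

We determined the forgetting factors and dimensions for which the convergence theorem of MORES holds. Without forgetting, the method converges globally, also on noisy ergodic streams, and approaches least squares. With forgetting, it can diverge. It nevertheless converges on an explicit ball of noiseless targets under an exact excitation condition, and a scalar normalization removes the restriction on the target. We have not located the exact threshold between that ball and the radius $R_0$, and we have not treated noise when $\mu<1$.
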